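# Sharp bounds on nonlinear unbiased estimation for additive exposure models

Claude

*Autonomous unpublished manuscript*

## Abstract

In an additive exposure model, a unit's outcome is a baseline plus one effect for each of $K$ exposure components. Kung and Sussman (2022) estimate one of these effects with the linear unbiased estimator of minimum integrated variance. We study how much can be gained by dropping linearity while keeping exact unbiasedness, for priors that are independent across units and designs that give every exposure positive probability. With two components, nothing can be gained. For general $K$, we assume that the components are independent under the design, and that the baseline and the effects of different components are independent under the prior. We then prove a lower bound for all unbiased estimators and find the exact supremum of the gain over priors. For balanced binary components it is a factor of $(2^K-1)/(2K-1)$, which quadratic estimators approach when nuisance effects are rare and large. Independent normal parameters allow no gain, while dependent parameters can make the gain infinite already for $K=3$.

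## 1 Introduction

Experiments with interference or several treatments often give each unit an exposure with many components. Assuming that these components act additively enlarges the set of unbiased estimators, so a rule is needed to choose among them. Kung and Sussman (2022) average the design variance over a prior and minimize it among linear unbiased estimators (LUEs). This gives the minimum integrated variance linear unbiased estimator (MIV LUE).

Additivity also makes some nonlinear estimators unbiased. Optimality among LUEs therefore leaves open how far the MIV LUE is from the best unbiased estimator.

In this paper, we compare the MIV LUE with every unbiased function of the treatment allocation and the observed outcomes. Priors are independent across units, and all exposures have positive probability. With two components, we show that the MIV LUE cannot be improved.

For more components, we assume independence across components in both the design and the prior, with the baseline independent of the effects. We prove a lower bound in which the costs of the nuisance components add. For LUEs these costs can instead multiply, and we construct polynomial estimators that avoid this. The bound and the construction match, which gives the worst-case cost of linearity exactly, for every such design and every number of units.

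Section 2 reviews earlier work, and Sections 3 and 4 introduce the model and the estimators. Section 5 gives the lower bound and the exact gain. Section 6 examines which priors allow a gain. Proofs are in the appendices.

## 2 Background

Aronow and Samii (2017) developed unbiased estimation under exposure mappings. Sussman and Airoldi (2017) proposed minimum integrated variance as a criterion under network interference. They noted that nonlinear estimators can be unbiased, but optimized over linear ones. Kung and Sussman (2022) extended their approach to general additive exposure models. The Riesz estimators of Harshaw, Sävje and Wang (2022), which cover other outcome models, are also linear.

Lower bounds for all unbiased estimators go back to Godambe and Joshi (1965) in survey sampling. They showed that a centered Horvitz–Thompson estimator minimizes the integrated variance when units are independent under the prior. Aronow and Lopatto (2026) obtain a sharp minimax version for bounded outcomes, and Karwa and Airoldi (2026) give minimax bounds under interference. These results do not impose additivity. The first step of our lower bound is the Godambe–Joshi argument, written with the projections of Hoeffding (1948).

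Quadratic unbiased estimators have long been known to improve on least squares for some error distributions (Anderson, 1962; see Lei and Wooldridge, 2022). In random coefficient regression, the $r$th conditional moment of the outcome is a polynomial of degree $r$ in the regressors (Beran and Hall, 1992). Botosaru and Powell (2026) study identification and efficient estimation from these restrictions. Our Lemma 2 is a design-based form of that known fact. To our knowledge, the lower bound in Theorem 1(b) and the sharp results in Theorems 2 and 3 are new.

### 2.1 Potential Outcomes Framework

There are $n$ units. A treatment allocation $\mathbf z$ is drawn from a known design on a finite set, and we observe $\mathbf z$ and the outcomes $Y_i^{obs}=Y_i(\mathbf z)$. An *estimator* is any Borel function of these data. We write $\mathbb E_p$ for expectation over the design, $\mathbb E_\pi$ for expectation over the prior, and $\mathbb E$ for both. The unit index is omitted when only one unit is involved.

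## 3 Exposure Models

A known mapping assigns each unit an exposure
$$e=(e_1,\dots,e_K)\in\mathcal E=\prod_{k=1}^K\{0,\dots,m_k\},\qquad K\ge2,\quad m_k\ge1.$$
Outcomes are additive:
$$Y(e)=\alpha+\sum_{k=1}^K\theta_{k,e_k}=\sum_{k=1}^K g_k(e_k).$$
Here $\theta_{k,0}=0$, $g_1(j)=\alpha+\theta_{1,j}$, and $g_k(j)=\theta_{k,j}$ for $k\ge2$. The *parameters* $\alpha$ and $\theta_{k,j}$, $j\ge1$, are arbitrary real numbers that may differ between units. The estimand $\bar\theta$ is the average over units of $\theta=\theta_{1,m_1}$. We call components $2,\dots,K$ *nuisance components*.

The following conventions hold throughout.

- Every unit has the same exposure distribution $p$, with $p(e)>0$ for all $e\in\mathcal E$. Exposures of different units may be arbitrarily dependent.
- A *prior* draws the parameter vectors of the units independently from a distribution $\pi$ with mean zero, finite variances, and $\operatorname{Var}_\pi Y(e)>0$ for all $e$. A nonzero mean can be removed by recentering the outcomes.

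We write $s_k(j)=\operatorname{Var}_\pi g_k(j)$ and $\tau^2=\operatorname{Var}_\pi\theta$. Inside expectations, $s_k$ means $s_k(e_k)$. Two further assumptions are used only where stated.

**Assumption 1 (Independent components).** Under the design, $e_1,\dots,e_K$ are independent.

**Assumption 2 (Independent effects).** Under $\pi$, the baseline $\alpha$ and the $K$ vectors $(\theta_{k,j})_{j\ge1}$ are mutually independent.

**Example 1 (Treated degree).** Each unit has $d$ neighbors. Its exposure consists of its number of treated neighbors and its own treatment, so $K=2$. This is the running example of Kung and Sussman (2022).

**Example 2 (Neighbor-specific effects).** Each unit has $d$ neighbors, and each neighbor has its own additive effect. The exposure lists the unit's treatment followed by those of its neighbors, so $K=d+1$ and $\theta$ is the direct effect. Assumption 1 holds under a Bernoulli design.

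## 4 Unbiased Estimators

An estimator $\hat\theta$ is *unbiased* if $\mathbb E_p\hat\theta=\bar\theta$ for all parameter values, including those outside the support of the prior. Its integrated variance is $\mathrm{IVAR}(\hat\theta)=\mathbb E(\hat\theta-\bar\theta)^2$. We define
$$V^*=n\inf\{\mathrm{IVAR}(\hat\theta):\hat\theta\text{ is unbiased}\}.$$

### 4.1 Linear Unbiased Estimators

Let $p_*=\mathbb P(e_1=m_1)$, and define the Horvitz–Thompson weight of the first component,
$$w_0(e_1)=\frac{\mathbb I\{e_1=m_1\}}{p_*}-\frac{\mathbb I\{e_1=0\}}{\mathbb P(e_1=0)}.$$
Matching the coefficient of each parameter shows that $w(e)Y(e)$ is unbiased for $\theta$ exactly when
$$\mathbb E_p[w\mid e_1]=w_0,\qquad \mathbb E_p[w\mid e_k]=0\quad(k\ge2).$$
Let $\mathcal U$ be the set of these weights. The MIV LUE is $n^{-1}\sum_i w(e^{(i)})Y_i^{obs}$, where $e^{(i)}$ is the exposure of unit $i$ and $w$ attains
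$$R=\min_{w\in\mathcal U}\mathbb E_p\big[w(e)^2\operatorname{Var}_\pi Y(e)\big].$$
Its integrated variance is $V_{\rm lin}/n$, where $V_{\rm lin}=R-\tau^2$. We call $V_{\rm lin}/V^*$ the *gain*.

We also need the corresponding quantities in smaller models. Let $\mathcal U_k$ be the set of functions $w(e_1,e_k)$ with $\mathbb E_p[w\mid e_1]=w_0$ and $\mathbb E_p[w\mid e_k]=0$. Put
$$R_1=\mathbb E_p[w_0^2s_1],\qquad R_{1k}=\min_{w\in\mathcal U_k}\mathbb E_p[w^2(s_1+s_k)].$$
Under Assumption 2, $R_{1k}-R_1$ is what component $k$ would add to $V_{\rm lin}$ if it were the only nuisance component.

### 4.2 Nonlinear Unbiased Estimators

Call $f(e,y)$ *unit-level unbiased* if $\mathbb E_pf(e,Y(e))=\theta$ for all parameter values. Centering such a function and averaging it over units gives the following bound.

**Lemma 1.** If $f$ is unit-level unbiased, then $V^*\le\mathbb Ef(e,Y(e))^2-\tau^2$.

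Interactions among three or more components supply nonlinear unbiased estimators of zero.

**Lemma 2.** Suppose Assumption 1 holds. For $k\ge2$, let $\xi_k(e_k)$ have mean zero under $p$, and put $\xi_S=\prod_{k\in S}\xi_k$ for $S\subseteq\{2,\dots,K\}$. For all parameter values and integers $0\le r\le|S|$,
$$\mathbb E_p[w_0\,\xi_S\,Y(e)^r]=0.$$

Two components supply none.

**Lemma 3.** Fix $k\ge2$, and let $F(a,b,t)$ be measurable in $t$. Suppose that
$$\mathbb E_pF\big(e_1,e_k,g_1(e_1)+g_k(e_k)\big)-\theta$$
does not depend on $(g_1,g_k)$. Then $F(a,b,t)=u(a,b)+w(a,b)t$ for some function $u$ and some $w\in\mathcal U_k$.

The three lemmas are proved in Appendix A.

## 5 Optimal Unbiased Estimators

### 5.1 A Lower Bound for All Unbiased Estimators

**Theorem 1.**

(a) If $K=2$, then $V^*=V_{\rm lin}$. Neither Assumption 1 nor Assumption 2 is needed.

(b) For every $K$, under Assumptions 1 and 2,
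$$V^*\ \ge\ L:=R_1-\tau^2+\sum_{k=2}^K(R_{1k}-R_1).$$

The term $R_1-\tau^2$ is the Godambe–Joshi bound that would apply if the nuisance effects were known. To obtain the other terms, we condition the estimator on $(e_1,e_k)$. Lemma 3 forces the result to be affine, so it must pay the linear cost of component $k$. The costs for different $k$ arise in orthogonal subspaces and therefore add (see Appendix B).

**Example 1 (continued).** Part (a) covers both the independent and the dilated priors of Kung and Sussman (2022). On a regular graph with a Bernoulli design, each of their MIV LUEs is optimal for its prior among all unbiased estimators.

### 5.2 The Exact Gain from Nonlinearity

Define
$$q_k=\mathbb P(e_k=0),\qquad Q=\prod_{k=2}^K\frac1{q_k},\qquad B=\sum_{k=2}^K\Big(\frac1{q_k}-1\Big).$$

**Theorem 2.** For every $n$ and every design satisfying Assumption 1,
$$\sup_\pi\frac{V_{\rm lin}}{V^*}=\frac{Q-p_*}{1+B-p_*},$$
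where the supremum is over priors satisfying Assumption 2. It is approached by priors with independent two-valued parameters and by averages of unit-level quadratic estimators. When $p$ is uniform on $\{0,1\}^K$, it equals
$$\frac{2^K-1}{2K-1}.$$

For the upper bound, we diagonalize the linear problem and compare it with Theorem 1. For the construction, take
$$\xi_k=\frac{\mathbb I\{e_k=0\}}{q_k}-1,\qquad D=\sum_S\xi_S=Q\,\mathbb I\{e_2=\dots=e_K=0\},\qquad D_r=\sum_{|S|\le r}\xi_S.\tag{1}$$
By Lemma 2, the function
$$\phi(e,y)=w_0\big[D_1\,y+(D-D_1)\,y^2\big]\tag{2}$$
is unit-level unbiased.

When nuisance variances are very large, the MIV LUE essentially uses only the units with $e_2=\dots=e_K=0$, at a cost of $\mathbb E_pD^2=Q$. Suppose these variances come from rare effects of size one, and the other parameters are small. Then (2) is nearly zero when a nuisance effect occurs. Otherwise it is nearly $w_0D_1y$, which costs only $\mathbb E_pD_1^2=1+B$. Appendix C makes this precise.

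**Example 2 (continued).** With treatment probability $1/2$, the supremum of the gain is $(2^{d+1}-1)/(2d+1)$. This is $7/5$ for two neighbors and about $30$ for eight.

### 5.3 Sharpness for Given Prior Variances

Both $L$ and $V_{\rm lin}$ depend only on second moments of the prior. When the component of interest is binary, they are the best bounds on $V^*$ that the parameter variances can give.

**Theorem 3.** Suppose Assumption 1 holds and $m_1=1$. Fix a positive variance for every parameter. Over priors with mutually independent parameters having these variances,
$$\inf_\pi V^*=L,\qquad \max_\pi V^*=V_{\rm lin}.$$

The infimum is approached by rescaled versions of
$$\phi(e,y)=w_0\Big[y-1+\prod_{k=2}^K\big(1+\xi_k(e_k)\,y\big)\Big],\tag{3}$$
with each $\xi_k$ taken from a nearly optimal weight for the two-component problem $R_{1k}$.

## 6 Varying the Prior

Smooth priors limit the improvement, however many components there are. The next result is a Cramér–Rao argument using the convolution identity for scores (Stam, 1959; Blachman, 1965).

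**Proposition 1.** Suppose all parameters are independent, and each has an absolutely continuous density whose variance times Fisher information for location is at most $J$. Then, with or without Assumption 1,
$$V_{\rm lin}+\tau^2\le J\,(V^*+\tau^2).$$
In particular, $V^*=V_{\rm lin}$ for independent normal parameters.

The priors in Theorem 2 have nuisance effects that occur with vanishing probability. An exponential gain persists when this probability is fixed.

**Proposition 2.** Let $p$ be uniform on $\{0,1\}^K$. Fix $\delta\in(0,1/2)$ and put $\varepsilon=4^{-1-1/\delta}$. Let the parameters be independent, with $\alpha$ and $\theta$ uniform on $\{\pm2^{-K/2}\}$ and each nuisance effect a centered Bernoulli($\varepsilon$) variable. Then
$$V_{\rm lin}\ge\varepsilon-2^{-K},\qquad V^*\le160K^2\,2^{-(1-h(\delta))K},$$
where $h$ is the binary entropy in bits.

Lastly, Assumption 2 cannot be removed from Theorem 2.

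**Proposition 3.** Let $p$ be uniform on $\{0,1\}^3$. There is a distribution $\pi$ on six points for which $V_{\rm lin}=9$ and $V^*=0$.

These propositions are proved in Appendix D.

## 7 Discussion

We showed that the MIV LUE is optimal among all unbiased estimators for two components. Under Assumptions 1 and 2, we also found its exact worst-case loss for any number of components. The loss can be exponential in $K$, but recovering it requires knowledge of the prior beyond second moments. The estimators (2) and (3) remain unbiased when that knowledge is wrong, although their variance may then be large.

Several cases remain open. Assumption 1 generally fails under complete randomization or when components count overlapping sets of neighbors, and we do not determine the gain there for $K\ge3$. We prove Theorem 3 only for $m_1=1$, although Theorems 1 and 2 allow any $m_1$. We also do not treat priors that are dependent across units.

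## Appendix A: Unit-Level Unbiased Estimators

*Proof of Lemma 1.* Assume $\mathbb Ef^2<\infty$, and put $\mu(e)=\mathbb E_\pi f(e,Y(e))$. Since $\mathbb E_p\mu=\mathbb E_\pi\theta=0$, the estimator
$$\hat\theta=\frac1n\sum_i\big[f(e^{(i)},Y_i^{obs})-\mu(e^{(i)})\big]$$
is unbiased. For fixed $\mathbf z$, the errors $f-\mu-\theta$ of different units are independent and centered under the prior. Using $\mathbb E_p[f-\mu]=\theta$, we obtain
$$n\,\mathrm{IVAR}(\hat\theta)=\mathbb E(f-\mu-\theta)^2=\mathbb E(f-\mu)^2-\tau^2\le\mathbb Ef^2-\tau^2.$$
For an LUE we have $\mu=0$, which also gives $V_{\rm lin}=R-\tau^2$. ∎

*Proof of Lemma 2.* Each term in the expansion of $(\sum_kg_k(e_k))^r$ involves at most $r$ components. It therefore omits one of the $|S|+1$ components in $\{1\}\cup S$. The corresponding factor of $w_0\xi_S$ has mean zero and is independent of all other factors. ∎

*Proof of Lemma 3.* We use finite differences, as in the proof of the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973). Adding a constant to $g_k$ and subtracting it from $g_1$ changes neither the argument of $F$ nor $\theta=g_1(m_1)-g_1(0)$. The hypothesis thus holds without the restriction $g_k(0)=0$.

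Fix $(a,b)$. Let $\Psi(t,t')$ be the expression in the hypothesis at $g_1(j)=t\,\mathbb I\{j=a\}$ and $g_k(j)=t'\,\mathbb I\{j=b\}$. Since $\Psi$ is constant,
$$\Psi(t,t')-\Psi(t,0)-\Psi(0,t')+\Psi(0,0)=0.$$
The term $\theta$ and all cells other than $(a,b)$ depend on at most one of $t,t'$, so they cancel. Cell $(a,b)$ has positive probability, and hence
$$F(a,b,t+t')-F(a,b,t)-F(a,b,t')+F(a,b,0)=0.$$
Measurable additive functions are linear, so $F=u+wt$. Finally, $\mathbb E_p[w(g_1+g_k)]-\theta$ is both linear and constant in $(g_1,g_k)$. It is therefore zero, which means $w\in\mathcal U_k$. ∎

## Appendix B: The Lower Bound

*Proof of Theorem 1.* Let $\hat\theta$ be unbiased with finite integrated variance, and put $T=n\hat\theta$. For each allocation of positive probability, $T$ is square integrable under the prior.

**Projection onto blocks.** Suppose the parameters of the units are split into independent blocks, each belonging to one unit, so that each unit's $\theta$ is determined by one of its blocks. For a block $b$ and fixed $\mathbf z$, put
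$$T_b=\mathbb E_\pi[T\mid b]-\mathbb E_\pi T.$$
Let $\eta_b$ be the unit's $\theta$ if $b$ is that block, and zero otherwise.

The spaces of centered functions of different blocks are orthogonal, and $T_b-\eta_b$ is the projection of $T-n\bar\theta$ onto the space for $b$. Unbiasedness gives $\mathbb E_pT_b=\eta_b$ almost surely. By Bessel's inequality,
$$n^2\,\mathrm{IVAR}(\hat\theta)\ge\sum_b\mathbb E(T_b-\eta_b)^2=\sum_b\mathbb ET_b^2-n\tau^2.\tag{4}$$

**Reduction to two components.** Fix a unit and $k\ge2$. Let $\omega$ collect the parameters of all other units and this unit's $g_l$ for $l\ne1,k$. In both parts of the theorem, $\omega$ is independent of $(g_1,g_k)$.

In the argument of $T$, replace this unit's outcome by $t+\sum_{l\ne1,k}g_l(e_l)$. Let $F_\omega(e_1,e_k,t)$ be the conditional design expectation of the result given $(e_1,e_k)$. Since $\hat\theta$ is unbiased for all parameter values, $F_\omega$ satisfies Lemma 3 for every $\omega$. Thus
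$$\mathbb E_p[T\mid e_1,e_k]=u_\omega+w_\omega\big(g_1(e_1)+g_k(e_k)\big),\qquad w_\omega\in\mathcal U_k.\tag{5}$$
The coefficients are measurable in $\omega$, being determined by $F_\omega$ at $t=0,1$. In each cell, the prior second moment of (5) is finite and equals
$$\mathbb E_\pi u_\omega^2+\mathbb E_\pi w_\omega^2\cdot\operatorname{Var}_\pi\big(g_1(e_1)+g_k(e_k)\big).$$
The variance here is that of a potential outcome, so it is positive. Both coefficients are therefore square integrable, and $w_k=\mathbb E_\pi w_\omega$ belongs to the affine space $\mathcal U_k$.

**Part (a).** Take one block per unit. For this unit's block, (5) gives $\mathbb E_p[T_b\mid e]=w_2(e)Y(e)$, with $w_2\in\mathcal U_2=\mathcal U$. Jensen's inequality gives $\mathbb ET_b^2\ge R$. By (4), $V^*\ge R-\tau^2=V_{\rm lin}$, and the MIV LUE attains this value.

**Part (b).** Take the blocks $g_1,\dots,g_K$ of every unit, and write $T_1,\dots,T_K$ for the projections belonging to the fixed unit. By (5),
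$$\mathbb E_p[T_1\mid e_1,e_k]=w_k\,g_1(e_1),\qquad \mathbb E_p[T_k\mid e_1,e_k]=w_k\,g_k(e_k).$$
The second identity gives $\mathbb ET_k^2\ge\mathbb E_p[w_k^2s_k]$.

Now fix $g_1$ and regard $T_1$ as a function of $\mathbf z$. Consider the space of functions of $e_1$ and, for each $k\ge2$, the space of functions of $(e_1,e_k)$ with conditional mean zero given $e_1$. These $K$ spaces are orthogonal by Assumption 1. The projections of $T_1$ onto them are $w_0g_1(e_1)$ and $(w_k-w_0)g_1(e_1)$. Applying Bessel's inequality and then averaging over $g_1$ gives
$$\mathbb ET_1^2\ge R_1+\sum_{k\ge2}\mathbb E_p[(w_k-w_0)^2s_1]=R_1+\sum_{k\ge2}\big(\mathbb E_p[w_k^2s_1]-R_1\big).$$
Therefore
$$\sum_{k=1}^K\mathbb ET_k^2\ge R_1+\sum_{k\ge2}\big(\mathbb E_p[w_k^2(s_1+s_k)]-R_1\big)\ge L+\tau^2.$$
Summing over units in (4) completes the proof. ∎

## Appendix C: The Exact Gain

### C.1 Upper Bound on the Gain

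*Proof of Theorem 2, upper bound.* Let $\mathcal H$ be the space of mean-zero functions of $e_1$. Since $s_1>0$, it has a basis $(u_l)$ with
$$\mathbb E_p[u_lu_{l'}]=\mathbb I\{l=l'\},\qquad \mathbb E_p[s_1u_lu_{l'}]=a_l\,\mathbb I\{l=l'\},\qquad a_l>0.$$
Write $w_0=\sum_l\gamma_lu_l$ and $c_l=a_l\gamma_l^2$, so that $\sum_lc_l=R_1$.

Let $x$ be a finite-valued variable independent of $e_1$, and let $s(x)\ge0$. The functions $w(e_1,x)$ with $\mathbb E_p[w\mid x]=0$ and $\mathbb E_p[w\mid e_1]=w_0$ are exactly the sums $\sum_lu_l(e_1)v_l(x)$ with $\mathbb E_pv_l=\gamma_l$. By Cauchy–Schwarz,
$$\mathbb E_p[w^2(s_1+s)]=\sum_l\mathbb E_p[v_l^2(a_l+s)]\ge\sum_l\frac{c_l}{\mathbb E_p[(1+s/a_l)^{-1}]},\tag{6}$$
with equality when each $v_l$ is proportional to $(a_l+s)^{-1}$.

Define $b_{lk}$ by $1+b_{lk}=1/\mathbb E_p[(1+s_k/a_l)^{-1}]$. Since $s_k(0)=0$, we have $0\le b_{lk}\le1/q_k-1$. Taking $x=e_k$ and $s=s_k$ in (6) gives
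$$\Delta:=\sum_{k\ge2}(R_{1k}-R_1)=\sum_lc_l\sum_{k\ge2}b_{lk}\le BR_1.$$

Next take $x=(e_2,\dots,e_K)$ and $s=\sum_{k\ge2}s_k$. The minimizer in (6) then belongs to $\mathcal U$. The inequality $1+\sum_ks_k/a_l\le\prod_k(1+s_k/a_l)$ and Assumption 1 give
$$R\le\sum_lc_l\prod_{k\ge2}(1+b_{lk}).\tag{7}$$

On nonzero vectors $b\ge0$, the ratio $(\prod_k(1+b_k)-1)/\sum_kb_k$ is nondecreasing in each coordinate. Indeed, its derivative in $b_j$ has numerator
$$1-\Big(1-\sum_{k\ne j}b_k\Big)\prod_{k\ne j}(1+b_k).$$
This is nonnegative because $1-\sum_{k\ne j}b_k\le\exp(-\sum_{k\ne j}b_k)\le\prod_{k\ne j}(1+b_k)^{-1}$.

At $b_k=1/q_k-1$, the ratio equals $\kappa=(Q-1)/B\ge1$. Hence (7) implies $R\le R_1+\kappa\Delta$, and Theorem 1 gives
$$\frac{V_{\rm lin}}{V^*}\le\frac{1+\kappa\lambda}{1+\lambda},\qquad \lambda=\frac{\Delta}{R_1-\tau^2}.$$
By Assumption 2, $s_1(m_1)\ge\tau^2$, so $R_1\ge\tau^2/p_*$. Thus $R_1-\tau^2\ge(1-p_*)R_1>0$ and $\lambda\le B/(1-p_*)$. The bound is nondecreasing in $\lambda$, and at this endpoint it equals $(Q-p_*)/(1+B-p_*)$. ∎

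### C.2 Priors with Rare Nuisance Effects

Fix a positive variance for every parameter, and nonzero numbers $M_k(j)$ for $k\ge2$ and $j\ge1$. For large $t$, define a prior $\pi_t$ with independent parameters as follows. The parameters $\alpha$ and $\theta_{1,j}$ are symmetric and two-valued, with the given variances. For $k\ge2$,
$$\theta_{k,j}=tM_k(j)(I_{kj}-\varepsilon_{kj}),\qquad I_{kj}\sim\text{Bernoulli}(\varepsilon_{kj}),$$
where $\varepsilon_{kj}\le1/2$ solves $t^2M_k(j)^2\varepsilon_{kj}(1-\varepsilon_{kj})=s_k(j)$. Neither $L$ nor $V_{\rm lin}$ depends on $t$.

**Lemma 4.** Let $\phi(e,y)$ be unit-level unbiased and polynomial in $y$, with $\phi(e,0)=0$. Then
$$\limsup_{t\to\infty}V^*(\pi_t)\le\mathbb E_p\Big[s_1\,\partial_y\phi(e,0)^2+\sum_{k\ge2:\,e_k\ne0}s_k\,\frac{\phi(e,M_k(e_k))^2}{M_k(e_k)^2}\Big]-\tau^2.$$

*Proof.* Rescaling the parameters shows that $f_t(e,y)=t\phi(e,y/t)$ is unit-level unbiased. Note that $t^2\varepsilon_{kj}\to s_k(j)/M_k(j)^2$, so the centering terms $tM_k(j)\varepsilon_{kj}$ tend to zero. Fix $e$ and consider the indicators $I_{k,e_k}$ with $k\ge2$ and $e_k\ne0$.

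- With probability tending to one, all are zero. On this event, $f_t\to\partial_y\phi(e,0)\,g_1(e_1)$.
- With probability $(1+o(1))s_k(e_k)/(tM_k(e_k))^2$, only the one for component $k$ is nonzero. On this event, $f_t/t\to\phi(e,M_k(e_k))$.
- With probability $O(t^{-4})$, at least two are nonzero. On this event, $f_t=O(t)$.

These statements are uniform over the finitely many values of $g_1(e_1)$, which is independent of the indicators. Add the three contributions to $\mathbb E_\pi f_t^2$, average over $e$, and apply Lemma 1. ∎

*Proof of Theorem 2, sharpness.* Take $\operatorname{Var}_\pi\alpha=a$, variance one for each $\theta_{1,j}$, variance $v$ for each nuisance effect, and $M_k(j)=1$.

For the estimator (2), $\partial_y\phi(e,0)=w_0D_1$. Also, $\phi(e,1)=w_0D$ vanishes whenever a nuisance component is nonzero. Since $\mathbb E_pD_1^2=1+B$, Lemma 4 gives
$$\limsup_{t\to\infty}V^*(\pi_t)\le(1+B)R_1-1,\qquad R_1=\frac{1+a}{p_*}+\frac a{\mathbb P(e_1=0)}.$$

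Every $w\in\mathcal U$ satisfies $\mathbb E_p[w\,\mathbb I\{e_1=m_1\}]=1$. For any prior, Cauchy–Schwarz therefore gives
$$\frac1R\le\mathbb E_p\Big[\frac{\mathbb I\{e_1=m_1\}}{\operatorname{Var}_\pi Y(e)}\Big].\tag{8}$$
Here the right side is at most $p_*(1/Q+1/v)$. Let $t\to\infty$, and then let $v\to\infty$ and $a\to0$. The supremum of the gain is at least
$$\frac{Q/p_*-1}{(1+B)/p_*-1}=\frac{Q-p_*}{1+B-p_*}.$$
In the uniform binary case, $Q=2^{K-1}$, $B=K-1$ and $p_*=1/2$. ∎

*Proof of Theorem 3.* Since $m_1=1$, the space $\mathcal H$ is spanned by $w_0$. Hence $\mathcal U_k$ consists of the weights $w_0(1+\xi_k)$ with $\mathbb E_p\xi_k(e_k)=0$. Choose such functions $\xi_k$ with no zeros, and set $M_k(j)=-1/\xi_k(j)$.

The estimator (3) equals $w_0[y+\sum_{S\ne\emptyset}\xi_Sy^{|S|}]$, so it is unit-level unbiased by Lemma 2. It vanishes at $y=0$ and satisfies
$$\partial_y\phi(e,0)=w_0\Big(1+\sum_{k\ge2}\xi_k\Big),\qquad \frac{\phi(e,M_k(e_k))}{M_k(e_k)}=w_0(1+\xi_k).$$
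By Assumption 1, the bound in Lemma 4 is therefore
$$R_1-\tau^2+\sum_{k\ge2}\Big(\mathbb E_p\big[w_0^2(1+\xi_k)^2(s_1+s_k)\big]-R_1\Big).$$
Functions with no zeros are dense among the mean-zero functions of $e_k$, so the infimum of this expression is $L$. Together with Theorem 1, this proves $\inf_\pi V^*=L$.

Finally, $V^*\le V_{\rm lin}$ always, and Proposition 1 gives equality for the normal prior. ∎

## Appendix D: Other Priors

*Proof of Proposition 1.* Take an unbiased estimator with finite integrated variance, and use (4) with one block per unit. For fixed $\mathbf z$, the projection $T_b$ depends on the unit's parameters only through its observed outcome. Hence $\mathbb E_p[T_b\mid e]=f(e,Y(e))$ for a function $f$ with $\mathbb E_pf=\theta$ almost surely and $\mathbb Ef^2\le\mathbb ET_b^2$. It suffices to show that $R\le J\,\mathbb Ef^2$.

For a parameter $\beta$ with density $\pi_\beta$, let $\rho_\beta=-\pi_\beta'(\beta)/\pi_\beta(\beta)$. Then $\mathbb E_\pi\rho_\beta=0$ and $\mathbb E_\pi[\beta\rho_\beta]=1$. Write $\beta\in e$ if $\beta$ is a summand of $Y(e)$.

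For $\beta\in e$ and smooth compactly supported $\psi$, integration by parts gives $\mathbb E_\pi[\rho_\beta\psi(Y(e))]=\mathbb E_\pi\psi'(Y(e))$. Thus $\mathbb E_\pi[\rho_\beta\mid Y(e)]$ is the same for all $\beta\in e$. For $\beta\notin e$, it is zero by independence. With $w(e)=\mathbb E_\pi[f\rho_\alpha]$, it follows that
$$\mathbb E_\pi[f\rho_\beta]=w(e)\,\mathbb I\{\beta\in e\}.$$

Multiply $\mathbb E_pf=\theta$ by $\rho_\beta$ and integrate. This shows that $\mathbb E_p[w\,\mathbb I\{\beta\in e\}]$ is one for $\beta=\theta$ and zero for every other parameter, so $w\in\mathcal U$. Moreover,
$$w(e)\operatorname{Var}_\pi Y(e)=\mathbb E_\pi\Big[f\sum_{\beta\in e}\operatorname{Var}_\pi(\beta)\,\rho_\beta\Big].$$
The sum has second moment at most $J\operatorname{Var}_\pi Y(e)$. Cauchy–Schwarz gives $w(e)^2\operatorname{Var}_\pi Y(e)\le J\,\mathbb E_\pi f^2$, and averaging over $e$ proves the claim. For normal densities, $J=1$. ∎

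*Proof of Proposition 2.* Put $N=K-1$, $\sigma^2=2^{-K}$ and $v=\varepsilon(1-\varepsilon)$. Inequality (8) gives $R\ge2/(1+1/v)\ge\varepsilon$. Since $\tau^2=2^{-K}$, the bound on $V_{\rm lin}$ follows.

Write the nuisance effects as $I_k-\varepsilon$. Work with the shifted outcome
$$y=Y(e)+\varepsilon\sum_{k\ge2}e_k=g+X,\qquad g=g_1(e_1),\quad X=\sum_{k\ge2}e_kI_k.$$
The shift preserves additivity and $\theta$. Under the prior, $|g|\le2\sigma\le1$.

Let $r=\lfloor\delta N\rfloor$ and $P(y)=y\prod_{j=1}^r(1-y/j)$. With the notation (1), define
$$f=w_0Dy-w_0(D-D_r)P(y)=w_0\big[D\,(y-P(y))+D_rP(y)\big].$$
Since $P$ has degree $r+1$, Lemma 2 shows that $f$ is unit-level unbiased. We have
$$w_0^2=4,\qquad \mathbb E_pD^2=2^N,\qquad \mathbb E_pD_r^2=\sum_{j\le r}\binom Nj\le2^{h(\delta)N}.$$

If $D\ne0$, then $y=g$. Convexity on $[0,1]$ gives $\prod_{j=1}^r(1+|g|/j)-1\le r|g|$, so $|g-P(g)|\le rg^2$. Hence
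$$\mathbb E[D^2(y-P(y))^2]\le16\cdot2^Nr^2\sigma^4=8r^2\sigma^2.$$

Bounding the factors of $P$ separately gives
$$|P(X+g)|\le\begin{cases}|g|\,(X+1)!\,(r-X+1)!/r!\le(r+1)|g|,&X\le r,\\[2pt](r+1)\binom{X+1}{r+1}\le(r+1)2^{X+1},&X>r.\end{cases}$$
Put $u=4^{1/\delta}$, so that $4u\varepsilon=1$. Since $X>r$ implies $X>\delta N$,
$$\mathbb E_\pi[4^X\mathbb I\{X>r\}]\le u^{-\delta N}\,\mathbb E_\pi(4u)^X\le4^{-N}2^N=2\sigma^2.$$
Thus $\mathbb E_\pi P(y)^2\le12(r+1)^2\sigma^2$ for every $e$. Combining the bounds,
$$\mathbb Ef^2\le8\big[8r^2+12(r+1)^22^{h(\delta)N}\big]\sigma^2\le160K^22^{-(1-h(\delta))K}.$$
Lemma 1 completes the proof. ∎

*Proof of Proposition 3.* Put $x_k=2e_k-1$. Give probability $1/8$ to each of the two additive outcome functions $Y=\pm\sqrt3\,x_1$. Give probability $3/16$ to each of the four functions
$$Y=u_2u_3+u_2x_2+u_3x_3,\qquad u_2,u_3\in\{\pm1\}.$$
This prior has mean zero, $\operatorname{Var}_\pi Y(e)=3$ for every $e$, and $\tau^2=3$. Every $w\in\mathcal U$ has $\mathbb E_pw^2\ge\mathbb E_pw_0^2=4$, with equality at $w=w_0=2x_1$. Hence $R=12$ and $V_{\rm lin}=9$.

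By Lemma 2, the function
$$f(e,y)=2x_1y-x_1x_2x_3\,(y^2-3)$$
is unit-level unbiased. At the first two support points, $Y^2=3$, so $f=\pm2\sqrt3=\theta$. At the other four, $Y^2-3=2x_2x_3Y$, so $f=0=\theta$. Thus $f$ equals $\theta$ at every exposure and every support point, and Lemma 1 gives $V^*=0$. ∎
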